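# Worst-case optimality of local rules in multi-period quadratic hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globally optimal quadratic hedge is compared with all backward iterations on event trees that pass on one number per node, the capital required there. Consider the markets in which the myopic plan always leaves a quadratic risk of at least $1/(1+\rho)$, where $0<\rho<1$. Over these markets the best worst-case ratio of the $L^2$ errors is $(1+\rho^2)/(1-\rho^2)$, attained by the classical feedback formula. Among rules that ignore the past it is $(1+\rho)/(1-\rho)$, attained by local risk minimization. Over the markets with conditional Sharpe ratios at most $s$, a finite ratio is possible if and only if $s<1$. For locally square-integrable semimartingales with the structure condition, $s<1$ also guarantees a unique Föllmer–Schweizer decomposition of every square-integrable claim, and $s=1$ does not.

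## 1. Introduction and Summary

An investor trades at times $t=0,\dots,T$ in an arbitrage-free market and wants to hedge a claim $H\in L^2$. If $G_T(\xi)$ is the gain of a plan $\xi$, the smallest possible error is
$$\varepsilon(H):=\inf_{x,\xi}\|H-x-G_T(\xi)\|, \tag{1.1}$$
where $\|\cdot\|$ is the $L^2$ norm. The mean-variance portfolio problem corresponds to $H=1$ with the capital fixed at $x=0$.

There are two classical local methods. Local risk minimization [7] runs one-period regressions backwards in time. The feedback hedge uses the same prices and also corrects for the error accumulated so far. It solves (1.1) when the mean-variance tradeoff is deterministic (see [11], [13], [14]). Under the same condition, Schäl [12] compares the global mean-variance optimum with the plan of an investor who disregards past gains. His Lemma 5.2 shows that this plan, too, can be computed by passing a single number from each node to its predecessor.

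With a random tradeoff, the known exact solution passes on two numbers, a price and the opportunity process (see [3], [4]). We ask how much is necessarily lost with one number, and which iteration loses least.

A *local rule* computes the capital at a node from the next one-period model and the capitals at the successor nodes. It then chooses the portfolio from all such data observed so far. It is *memoryless* if the portfolio depends only on the current data. No linearity, continuity or optimality criterion is imposed. The rule is *$C$-competitive* on a class of markets if its error never exceeds $C\varepsilon(H)$.

We consider two classes, with no restriction on the horizon or the number of stocks.

- In $\mathrm{SR}(s)$, all conditional Sharpe ratios over the remaining horizon are at most $s$.
- In $\mathrm M(\rho)$, only the performance of the myopic plan is bounded (Condition 3.1). This class contains $\mathrm{SR}(\sqrt\rho)$.

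Theorem 5.1 determines the smallest possible $C$ as follows.

| Rules | Markets | Best $C$ | Attained by |
|---|---|---|---|
| all local rules | $\mathrm M(\rho)$, $\rho<1$ | $\dfrac{1+\rho^2}{1-\rho^2}$ | feedback hedge |
| memoryless rules | $\mathrm M(\rho)$ or $\mathrm{SR}(\sqrt\rho)$, $\rho<1$ | $\dfrac{1+\rho}{1-\rho}$ | local risk minimization |
| all local rules | $\mathrm M(\rho)$ or $\mathrm{SR}(\sqrt\rho)$, $\rho\ge1$ | $\infty$ | |

Thus the formula derived for a deterministic tradeoff remains the best local rule, in the worst case over $\mathrm M(\rho)$, when that assumption is dropped. For Sharpe ratios up to $1/2$, its error is at most $17/15$ of the optimum, against $5/3$ for local risk minimization. For rules with memory on $\mathrm{SR}(s)$, $0<s<1$, we do not obtain the exact constant. We show that it is finite and equals $1+2s^4+O(s^6)$ as $s\to0$. Section 6 extends the upper bounds on $\mathrm{SR}(s)$ to continuous time.

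Local and global hedges have been compared in particular models in [4] and [9]. Existence and continuity of the Föllmer–Schweizer decomposition are known for a bounded tradeoff [10], and under a reverse Hölder inequality for the minimal martingale measure (see [5], [6]). Continuity gives a comparison with an unspecified constant. We know of no earlier sharp constants under these conditions, and of no lower bound for a whole class of iterations.

Our upper bounds combine a change of measure in the spirit of [8] with the arguments behind Khas'minskii's lemma and the Schur test. They are related to weighted inequalities for martingale transforms (see [1]). The lower bounds rest on a rigidity property of competitive rules and on averaging over markets, as in Yao's method [15].

## 2. The financial market model

Let $\{F_t,\ 0\le t\le T\}$ be a filtration on $(\Omega,F,P)$ with $F_0$ trivial and $F_T=F$, and write $E_t=E[\,\cdot\,|F_t]$. The discounted stock prices form an adapted, square-integrable, $\mathbf R^d$-valued process $S$ without arbitrage. A **plan** is an adapted process $\xi$ with $\xi_t^\top\Delta S_{t+1}\in L^2$ for all $t$. We set
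$$G_{t,T}(\xi):=\sum_{t\le m<T}\xi_m^\top\Delta S_{m+1},\qquad G_T:=G_{0,T},$$
and denote by $\mathcal G$ the space of all $G_T(\xi)$.

A **finite market** is one given by a finite event tree. Suppose a number $v_t$ is attached to each node. The **local data** at a node at time $t$ are the list $I_t=(p_i,y_i,v_i)_i$ of the transition probabilities, the price increments and the values of $v_{t+1}$ on its branches.

**Definition 2.1.** *A **local rule** consists of arbitrary functions $\Phi_1,\Phi_2,\dots$ and $\Psi$. In a finite market with claim $H$, it sets*
$$v_T=H,\qquad v_t=\Phi_{T-t}(I_t),\qquad \xi_t=\Psi(T;I_0,i_1,I_1,\dots,i_t,I_t),$$
*where $i_1,\dots,i_t$ are the branches taken so far. It is **memoryless** if $\xi_t$ is a function of $T-t$ and $I_t$ only. It is **$C$-competitive** on a class of markets if*
$$\|H-v_0-G_T(\xi)\|\le C\,\varepsilon(H)$$
*for every finite market in the class and every $H$.*

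So $v_t$ is the capital the rule would ask for if hedging began at the current node.

## 3. The one-period models

Let $\Pi_t$ be the $F_t$-conditional orthogonal projection onto the one-period gains $\vartheta^\top\Delta S_{t+1}$, and put $u_{t+1}:=1-\Pi_t1$. By [12, Proposition 3.1],
$$E_t[u_{t+1}]=E_t[u_{t+1}^2]=:1-\kappa_t\in(0,1]. \tag{3.1}$$
With $U_{t,T}:=u_{t+1}\cdots u_T$, the variable $1-U_{t,T}$ is the gain of the **myopic plan** started at $t$. Define
$$\gamma_t:=E_t[U_{t,T}^2],\qquad L_t:=\operatorname*{ess\,inf}_\xi E_t[\{1-G_{t,T}(\xi)\}^2]\le\gamma_t .$$
Here $L$ is the opportunity process of [3], and $1/L_t-1$ is the square of the maximal conditional Sharpe ratio between $t$ and $T$.

**Condition 3.1.** *Let $\rho,s>0$. The market belongs to $\mathrm M(\rho)$ if $\gamma_t\ge1/(1+\rho)$ for all $t$. It belongs to $\mathrm{SR}(s)$ if $L_t\ge1/(1+s^2)$ for all $t$.*

Clearly $\mathrm{SR}(s)\subset\mathrm M(s^2)$. For deterministic $\kappa_t$, both $L_t$ and $\gamma_t$ equal the numbers $\prod_{m\ge t}(1-\kappa_m)$ of [12].

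Assume $\mathrm M(\rho)$ for some $\rho$, as is the case in every finite market. Define the price of $H$ under the minimal signed martingale measure by
$$V_t:=E_t[Z_{t,T}H],\qquad Z_{t,T}:=\prod_{t\le m<T}\frac{u_{m+1}}{1-\kappa_m}. \tag{3.2}$$
Since $1-\kappa_t\ge\gamma_t\ge1/(1+\rho)$, each $V_t$ is in $L^2$. Put $g_{t+1}:=\Pi_tV_{t+1}$, and define $N$ with $N_0=0$ by
$$V_{t+1}=V_tu_{t+1}+g_{t+1}+\Delta N_{t+1}. \tag{3.3}$$
We have $E_t[u_{t+1}V_{t+1}]=(1-\kappa_t)V_t$. Hence $\Delta N_{t+1}$ is conditionally orthogonal to $u_{t+1}$ as well as to the one-period gains. It is therefore orthogonal to $1$, so $N$ is a martingale. If $H\in\mathbf R+\mathcal G$, then $V$ is the replicating wealth and $N=0$.

**Local risk minimization** starts from $V_0$ and uses the one-period gains $\Pi_t(V_{t+1}-V_t)$. Its error is $N_T$.

The **feedback hedge** with capital $x$ has the wealth
$$X_0^x=x,\qquad X^x_{t+1}=X^x_t+\Pi_t(V_{t+1}-X^x_t)=X^x_tu_{t+1}+g_{t+1}. \tag{3.4}$$
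With $x=V_0$, both methods are local rules, and the first is memoryless.

Conditional orthogonality and (3.1) give the following identity.

**Lemma 3.2.** *If $Y_{t+1}=Y_tu_{t+1}+g_{t+1}\pm\Delta N_{t+1}$ for all $t$, then*
$$E[Y_T^2]+\sum_{t<T}E[\kappa_tY_t^2]=Y_0^2+\sum_{t<T}E[g_{t+1}^2]+E[N_T^2].$$

## 4. Comparison with global optimality

In this section the market belongs to $\mathrm M(\rho)$ with $0<\rho<1$. It need not be finite. We write
$$C_1:=\frac{1+\rho}{1-\rho},\qquad C_2:=\frac{1+\rho^2}{1-\rho^2}.$$

**Lemma 4.1.** *Let $a\ge0$ and $c:=1+a$ satisfy $c\rho<1$, and put $\omega_t:=\prod_{t\le m<T}(1+a\kappa_m)$. Then*
$$\psi_t:=E_t[Z_{t,T}^2\,\omega_t]\le\frac1{1-c\rho}.$$

*Proof.* Put $\hat\kappa_t:=\kappa_t/(1-\kappa_t)$ and $\tilde E_t[Y]:=E_t[u_{t+1}^2Y]/(1-\kappa_t)$. Then $\tilde E_t[1]=1$ and
$$\psi_t=(1+c\hat\kappa_t)\tilde E_t[\psi_{t+1}],\qquad \tilde E_t[\gamma_{t+1}]=(1+\hat\kappa_t)\gamma_t .$$
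Let $\mu:=c(1+\rho)/(1-c\rho)$. Condition $\mathrm M(\rho)$ gives
$$1+\mu(1-\gamma_t)\le\frac1{1-c\rho},\qquad \mu\gamma_t\ge\frac c{1-c\rho}. \tag{4.1}$$
It suffices to show that $\psi_t\le1+\mu(1-\gamma_t)$. This holds at $T$. If it holds at $t+1$, then by (4.1)
$$\psi_t\le 1+\mu(1-\gamma_t)-\mu\gamma_t\hat\kappa_t+\frac{c\hat\kappa_t}{1-c\rho}\le1+\mu(1-\gamma_t).\qquad\square$$

**Proposition 4.2.** *For every $H\in L^2$,*
$$\sum_{t<T}E[\kappa_tV_t^2]\le\frac{4\rho}{(1-\rho)^2}\|H\|^2, \tag{4.2}$$
$$V_0^2+\sum_{t<T}E[g_{t+1}^2]+E[N_T^2]\le C_1^2\|H\|^2. \tag{4.3}$$

*Proof.* Choose $a=(1-\rho)/(2\rho)$, so that $1-c\rho=(1-\rho)/2$. By (3.2), the Cauchy–Schwarz inequality and Lemma 4.1,
$$V_t^2\le\frac2{1-\rho}\,E_t[H^2/\omega_t].$$
Since $a\kappa_t/\omega_t=1/\omega_{t+1}-1/\omega_t$, we have $\sum_t\kappa_t/\omega_t\le1/a$. This proves (4.2). Lemma 3.2 with $Y=V$ then gives (4.3). $\square$

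**Theorem 4.3.** *For every $H\in L^2$:*

(a) $\|N_T\|\le C_1\,\varepsilon(H)$;

(b) $\|H-X_T^{V_0}\|\le C_2\,\varepsilon(H)$;

(c) $\|H-X_T^x\|\le C_2\inf_\xi\|H-x-G_T(\xi)\|$ *for every $x\in\mathbf R$.*

*Proof.* a) Subtracting an element of $\mathbf R+\mathcal G$ from $H$ does not change $N$. Now apply (4.3).

b), c) In (c) we may take $x=0$, after replacing $H$ by $H-x$. Let $X=X^{V_0}$ and $\mathcal A=\mathbf R+\mathcal G$ in case (b). Let $X=X^0$ and $\mathcal A=\mathcal G$ in case (c).

The map $\Gamma H:=H-X_T$ is linear and vanishes on $\mathcal A$, and $H-\Gamma H\in\mathcal A$. Hence $\Gamma^2=\Gamma$. The process $Y:=2X-V$ satisfies the recursion of Lemma 3.2 with the minus sign, and $Y_0=\pm V_0$. By that lemma and (4.3),
$$\|H-2\Gamma H\|=\|Y_T\|\le C_1\|H\|. \tag{4.4}$$

Put $e:=\Gamma H$ and assume $e\neq0$. Applied to $e+G$, (4.4) says that $\|e-G\|\le C_1\|e+G\|$ for all $G\in\mathcal A$. Taking $\|G\|=\|e\|$ and both signs of $G$, and then rescaling, we obtain
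$$|E[eG]|\le\frac{C_1^2-1}{C_1^2+1}\|e\|\|G\|=\frac{2\rho}{1+\rho^2}\|e\|\|G\|,\qquad G\in\mathcal A .$$
Consequently
$$\|e+G\|^2\ge\Big(1-\frac{4\rho^2}{(1+\rho^2)^2}\Big)\|e\|^2=\frac{\|e\|^2}{C_2^2}.$$
Since $e+\mathcal A=H+\mathcal A$, the assertions follow. $\square$

For $H=1$ and $x=0$, part (c) reads $L_0\le\gamma_0\le C_2^2L_0$. This bounds the loss of the plan in [12, Theorem 4.4] when the tradeoff is random.

## 5. Optimality among local rules

**Theorem 5.1.**

(a) *Let $0<\rho<1$. A $C$-competitive local rule on $\mathrm M(\rho)$ exists if and only if $C\ge(1+\rho^2)/(1-\rho^2)$.*

(b) *Let $0<\rho<1$. A $C$-competitive memoryless rule on $\mathrm M(\rho)$ exists if and only if $C\ge(1+\rho)/(1-\rho)$. The same holds on $\mathrm{SR}(\sqrt\rho)$.*

(c) *No local rule is $C$-competitive on $\mathrm{SR}(1)$ for a finite $C$.*

Sufficiency in (a) and (b) is Theorem 4.3. For the lower bounds, fix a class $\mathcal C$, equal to some $\mathrm M(\rho)$ or $\mathrm{SR}(s)$, and a rule that is $C$-competitive on it. All markets below have one stock, whose price can be made positive by adding a constant.

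Call a period **idle** if it has a single branch with $\Delta S=0$. The market **stops** at a node if all periods after that node are idle.

The first lemma shows that a competitive rule has essentially no freedom in two kinds of periods. In particular, it cannot use the digits of $v_t$ to carry a second number through a complete period.

**Lemma 5.2.** *Let $I=(p_i,y_i,v_i)_i$.*

(a) *If the one-period market $(p_i,y_i)_i$ is in $\mathcal C$ and $v_i=x+\vartheta y_i$ for all $i$, then $\Phi_k(I)=x$ for all $k$. A memoryless rule then realizes the gain $\vartheta y_i$ in such a period.*

(b) *If all $y_i=0$, then $\Phi_k(I)\to\bar v:=\sum_ip_iv_i$ as $k\to\infty$.*

*Proof.* a) Follow the given period by $k-1$ idle ones, and let the claim be $v_i$ on branch $i$. Since $\varepsilon(H)=0$, the rule replicates $H$. Absence of arbitrage forces the capital $x$ and the gain $\vartheta y_i$. Applied first to an idle period, this shows by induction on $k$ that idle periods leave the rule's values unchanged. Hence the data at the root are $I$, and (a) follows.

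b) Take integers $k_1>\dots>k_n\ge2$ with gaps of at least 2. Put $w_j:=\Phi_{k_j}(I)$ and $w_{n+1}:=0$, and fix $0<\eta<1$. We construct a market with horizon $k_1$.

When $k_j$ periods remain, and unless the market has stopped, a branch $i=i_j$ is drawn with probability $p_i$ and with $\Delta S=0$. In the next period there are two possibilities:

- With probability $1-\eta$, we have $\Delta S=1$ and the market continues.
- With probability $\eta$, we have $\Delta S=-(1-\eta)/\eta$ and the market stops. The claim is then $v_i+(w_{j+1}-v_i)\Delta S$.

All other periods are idle, and the claim is $0$ if no stop occurs. Since $S$ is a martingale, the market is in $\mathcal C$.

By (a) and backward induction, the rule's value is $v_{i_j}$ after the $j$-th draw and $w_j$ before it. Holding $w_{j+1}-v_{i_j}$ shares after each draw gives a gain $G$ with
$$H-G=w_1+\sum_{j\le J}(v_{i_j}-w_j),$$
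where $J$ is the number of draws made. Thus $\varepsilon(H)^2\le Var[H-G]$. All gains have mean zero, so the rule's error is at least $|E[H-G]-w_1|$. Letting $\eta\to0$ gives
$$\Big|\sum_{j=1}^n(\Phi_{k_j}(I)-\bar v)\Big|\le C\sqrt n\,\Big(\sum_ip_i(v_i-\bar v)^2\Big)^{1/2}.$$
If $\Phi_k(I)-\bar v$ did not tend to zero, we could choose the $k_j$ so that the left side grows linearly in $n$. $\square$

**The test markets.** Fix $\alpha,\theta\in(0,1)$ and integers $l,n$, with $l$ so large that $h:=2^{-l}/(1-\theta)<1/2$. Put
$$\kappa:=\alpha h,\qquad p_1:=\theta h,\qquad p_2:=(1-\theta)h=2^{-l},\qquad r:=(1-p_1)(1-p_2).$$
For words $\pi_1,\dots,\pi_n\in\{-1,1\}^l$, the market consists of $n$ rounds. Round $j$ has three parts.

1. *Drift.* Here $\Delta S=\kappa\pm\sqrt{\kappa(1-\kappa)}$ with equal probabilities. With $z_j:=1-\Delta S$ we have $E[z_j\Delta S]=0$ and $E[z_j]=E[z_j^2]=1-\kappa$.
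2. *Open stop.* Here $\Delta S=0$, and the market stops with probability $p_1$. Some idle periods follow, whose number is chosen later.
3. *Hidden stop.* There are $l$ fair steps $\Delta S=\pm1$. The market stops if they spell $\pi_j$.

**Lemma 5.3.** *Suppose that*
$$\alpha<\rho\ \text{ if }\mathcal C=\mathrm M(\rho),\qquad \alpha<\frac{s^2(1+\theta s^2)}{1+s^2}\ \text{ if }\mathcal C=\mathrm{SR}(s). \tag{5.1}$$
*For all sufficiently large $l$, the test markets are in $\mathcal C$, whatever $n$, the words and the numbers of idle periods.*

*Proof.* We have $u=z_j$ in a drift period and $u=1$ otherwise. The opportunity process obeys the Bellman equation $L_t=\min_\vartheta E_t[L_{t+1}(1-\vartheta\Delta S_{t+1})^2]$. This gives the arithmetic mean of $L_{t+1}$ when $\Delta S=0$, and the harmonic mean in a fair step.

Let $\gamma,L$ be the values at the start of a round, and $\gamma',L'$ those at the start of the next. They are deterministic, and
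$$\gamma=(1-\kappa)(1-r+r\gamma'),\qquad L=(1-\kappa)\Big(p_1+\frac{1-p_1}{p_2+(1-p_2)/L'}\Big).$$
After the drift period, the values within the round are at least $\gamma'$ and $L'$.

Both maps are increasing. For $\gamma'=\delta:=1/(1+\rho)$ we get
$$\gamma=\delta+h\delta(\rho-\alpha)+O(h^2).$$
For $L'=\delta:=1/(1+s^2)$ we get
$$L=\delta+h\delta\Big(\frac{s^2(1+\theta s^2)}{1+s^2}-\alpha\Big)+O(h^2).$$
For small $h$, the lower bound $\delta$ is therefore preserved from round to round. $\square$

**Two claims.** Put $b:=((1-\kappa)r)^{-1/2}$ and $Y_j:=b^{j-1}z_1\cdots z_j$. Let $F(x_1,x_2)$ be the claim that pays

- $x_1Y_j$ after an open stop in round $j$,
- $x_2Y_j$ after a hidden stop in round $j$,
- $bY_n$ if there is no stop.

The expectation of $Y_j^2$ on the event that round $j$ is reached equals $1-\kappa$. Hence
$$E[F(x_1,x_2)F(x_1',x_2')]=1+n(1-\kappa)\{p_1x_1x_1'+(1-p_1)p_2x_2x_2'\}. \tag{5.2}$$
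Define $a_1,a_2$ by $p_ia_i+(1-p_i)b=1$, and set
$$H^0:=F(a_1,b),\qquad H^1:=F(1,a_2).$$

The claim $H^1$ is attainable from capital 1. In the drift period the wealth can be multiplied by $z_j$, which makes it $Y_j$. The fair steps then replicate $a_2Y_j$ on the word $\pi_j$ and $bY_j$ on all other words.

Put $\beta:=(1+\alpha)/2$. As $h\to0$, we have $b=1+\beta h+O(h^2)$, $a_1\to1-\beta/\theta$ and $a_2\to1-\beta/(1-\theta)$. Letting first $n\to\infty$ and then $l\to\infty$ in (5.2), we find
$$\frac{\|H^0\|^2}{nh}\to\frac{\beta^2}\theta-\alpha,\qquad \frac{\|H^1\|^2}{nh}\to\frac{\beta^2}{1-\theta}-\alpha,\qquad \frac{E[H^0H^1]}{nh}\to-\alpha. \tag{5.3}$$
So $H^1$ is a useful hedge for $H^0$, but replicating it requires the words $\pi_j$. We now arrange that the local data do not reveal them.

**Proposition 5.4.** *If $\alpha,\theta\in(0,1)$ satisfy (5.1), then*
$$C^2\ge1+\frac{16\,\theta(1-\theta)\,\alpha^2}{(1-\alpha^2)^2}. \tag{5.4}$$
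*If the rule is memoryless, then also*
$$C^2\ge\frac{(1+\alpha)^2}{(1+\alpha)^2-4\alpha\theta}. \tag{5.5}$$

*Proof.* Take $l$ so large that Lemma 5.3 applies and the one-period drift market is in $\mathcal C$.

*Step 1: adapting the claim to the rule.* We change $H^0$ into a claim $H$ by altering the payoffs after hidden stops, working backwards from $w_{n+1}:=bY_n$.

Suppose the rule's value $w_{j+1}$ at the start of round $j+1$ is a function of $z_1,\dots,z_j$ that does not involve the words. Let $H$ pay $w_{j+1}$ after a hidden stop in round $j$. By Lemma 5.2(a), the value is then $w_{j+1}$ throughout the fair steps of that round.

The data at the open stop are $(p_1,0,a_1Y_j)$ and $(1-p_1,0,w_{j+1})$. Only finitely many such lists occur. By Lemma 5.2(b), we can insert so many idle periods after the open stop that, for each list, the rule's value is within $n^{-2}$ of the mean $p_1a_1Y_j+(1-p_1)w_{j+1}$. This insertion does not change the time to maturity in later rounds.

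The drift period is complete. By Lemma 5.2(a), $w_j$ is the average of the two following values under the positive risk-neutral weights. It is again independent of the words.

With exact means, this recursion would give the value $Y_j$ before the open stop and $bY_j$ after surviving it. The errors add up to at most $1/n$. So all values are within $1/n$ of these ideal ones, and
$$|H-H^0|\le1/n,\qquad |v_0-1|\le1/n. \tag{5.6}$$

*Step 2: averaging over the words.* Until the market stops, the local data are functions of the past price moves that do not involve the words. The same is therefore true of the rule's positions.

Choose the words independently and uniformly, and write $\bar E$ for the joint expectation. Generate the moves of all $n$ rounds, whether or not they are reached. The events that the fair steps of round $j$ spell $\pi_j$ are then independent of all the moves.

Condition on all open and hidden stop indicators. The last round $J$ is now fixed, and the moves are still independent with their original laws. Moreover, $H^0$ is a constant multiple of $z_1\cdots z_J$. Each one-period gain before the stop is orthogonal to this product, because $E[z_j\Delta S]=0$ in a drift period and $E[\Delta S]=0$ in a fair step. Hence the rule's gain $G$ satisfies $\bar E[H^0G]=0$.

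For some choice of the words we thus have $E[H^0G]\le0$, and so $\|H^0-G\|\ge\|H^0\|$. By (5.6) and the attainability of $H^1$,
$$\|H^0\|-3\le C\,\varepsilon(H)\le C\Big(\min_{x}\|H^0-xH^1\|+1\Big).$$
Divide by $\sqrt{nh}$ and use (5.3). The limiting Gram determinant is
$$Q:=\Big(\frac{\beta^2}\theta-\alpha\Big)\Big(\frac{\beta^2}{1-\theta}-\alpha\Big)-\alpha^2=\frac{(1-\alpha^2)^2}{16\,\theta(1-\theta)}.$$
We obtain $C^2\ge(Q+\alpha^2)/Q$, which is (5.4).

*Step 3: memoryless rules.* By Lemma 5.2(a), a memoryless rule replicates the increments of $v$ in all periods except the open stops. Its error is the sum of the increments at the open stops.

By Step 1, this sum differs by at most 2 from the sum of the ideal increments, which are $(a_1-1)Y_j$ or $(b-1)Y_j$. These are martingale differences with total second moment
$$n(1-\kappa)\{p_1(a_1-1)^2+(1-p_1)(b-1)^2\}.$$
After division by $nh$, this tends to $\beta^2/\theta$. Since $\varepsilon(H)\le\|H^0\|+1$, (5.3) gives $C^2\ge\beta^2/(\beta^2-\alpha\theta)$, which is (5.5). $\square$

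*Proof of Theorem 5.1.* a) Take $\theta=1/2$ and let $\alpha\uparrow\rho$ in (5.4).

b) For $\alpha<\rho=s^2$, condition (5.1) holds for both classes when $\theta$ is close to 1. Let $\theta\uparrow1$ and then $\alpha\uparrow\rho$ in (5.5).

c) For $s=1$ we may let $\alpha\uparrow(1+\theta)/2$ in (5.4). At this value, $\alpha\ge1/2$ and $1-\alpha^2\le1-\theta$. Hence $C^2\ge4\theta/(1-\theta)$ for every $\theta<1$, which is impossible. $\square$

Theorem 4.3 and (5.4) with $\theta=1/2$ also give the following estimate.

**Corollary 5.5.** *For $0<s<1$, the infimum $C(s)$ of the constants of all local rules on $\mathrm{SR}(s)$ satisfies*
$$\frac{1+\alpha^2}{1-\alpha^2}\le C(s)\le\frac{1+s^4}{1-s^4},\qquad \alpha=\frac{s^2(2+s^2)}{2(1+s^2)}.$$
*In particular, $C(s)=1+2s^4+O(s^6)$ as $s\to0$.*

## 6. Continuous time

Now let $t\in[0,T]$, with the usual conditions and $F_0$ trivial. Let $S=S_0+M+A$, where $M$ is a locally square-integrable local martingale. Jumps are allowed. We assume the **structure condition**
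$$dA=d\langle M\rangle\hat\lambda,\qquad \hat K_T<\infty,\quad\text{where }\hat K:=\int\hat\lambda^\top d\langle M\rangle\hat\lambda .$$
The plans form the space $\Theta$ of predictable $\xi$ with $E\langle\xi\cdot M\rangle_T<\infty$ and $\int_0^T|\xi^\top dA|\in L^2$. The error $\varepsilon(H)$ and the class $\mathrm{SR}(s)$ are defined as before.

A **Föllmer–Schweizer decomposition** of $H$ is a process $V=V_0+\xi^H\cdot S+N$ with $V_T=H$. Here $\xi^H\in\Theta$, and $N$ is a square-integrable martingale with $N_0=0$ and $\langle N,M\rangle=0$.

Put $\lambda:=\hat\lambda/(1+\Delta\hat K)$ and $dK:=d\hat K/(1+\Delta\hat K)$. The feedback hedge is
$$dX=(\xi^H+(V_--X_-)\lambda)^\top dS,\qquad X_0=V_0 .$$

We use one published result [10, Theorem 3.4]: if $\hat K_T$ is bounded, every $H\in L^2$ has a Föllmer–Schweizer decomposition.

**Theorem 6.1.** *Assume the structure condition and $\mathrm{SR}(s)$ with $0<s<1$. Then every $H\in L^2$ has a Föllmer–Schweizer decomposition, and $V_0$, $\xi^H\cdot S$ and $N$ are unique. The feedback plan is in $\Theta$, and*
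$$\|N_T\|\le\frac{1+s^2}{1-s^2}\,\varepsilon(H),\qquad \|H-X_T\|\le\frac{1+s^4}{1-s^4}\,\varepsilon(H).$$

*Proof.* Put $\rho=s^2$. The compensator $\langle S\rangle=\langle M\rangle+[A]$ of $[S]$ satisfies $d\langle S\rangle\lambda=dA$, and $\lambda^\top dA=dK$.

Suppose $dY=(\zeta-Y_-\lambda)^\top dS\pm dN$, with $\langle\zeta\cdot S\rangle_T<\infty$ and $N$ as above. Itô's formula gives the analogue of Lemma 3.2:
$$Y^2+\int Y_-^2\,dK-\langle\zeta\cdot S\rangle-\langle N\rangle\quad\text{is a local martingale.} \tag{6.1}$$

*Step 1: the moment bound.* Fix $t$, and start all stochastic exponentials in this step at $t$. Let $Z_{t,\cdot}=\mathcal E(-\hat\lambda\cdot M)$ and $U_{t,\cdot}=\mathcal E(-\lambda\cdot S)$. Take $a,c,\mu$ as in Lemma 4.1. Yor's formula gives
$$U=Z\,\mathcal E(-K),\qquad \mathcal E(-K)\mathcal E(\hat K)=1,\qquad \mathcal E(-K)\mathcal E(c\hat K)=\mathcal E(aK).$$
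By (6.1) for $Y=U$, the process $D:=U^2\mathcal E(\hat K)=Z^2\mathcal E(-K)$ is a local martingale.

Suppose first that $\hat K_T$ is bounded. Then $Z$ is a square-integrable martingale, $D$ is a martingale, and $U_-\lambda1_{(t,T]}\in\Theta$. This holds for every starting time, so $\gamma_m:=E_m[U_{m,T}^2]$ lies in $[1/(1+\rho),1]$.

Under $\tilde P:=D_T\cdot P$, the process $\gamma\,\mathcal E(-K)$ is a martingale on $[t,T]$. For its càdlàg version, $\gamma-\int\gamma_-\,d\hat K$ is therefore a $\tilde P$-martingale. With $\phi:=1+\mu(1-\gamma)$ we have
$$d(\phi\,\mathcal E(c\hat K))=\mathcal E(c\hat K)_-\,(d\phi+c\phi\,d\hat K),$$
and $c\phi\le\mu\gamma_-$ by (4.1). So $\phi\,\mathcal E(c\hat K)$ is a bounded $\tilde P$-supermartingale, which yields
$$E_t[Z_{t,T}^2\,\mathcal E(aK)_{t,T}]\le\frac1{1-c\rho}. \tag{6.2}$$

In general, $\hat K$ is predictable and hence locally bounded. Choose increasing stopping times $\tau_n$, almost surely equal to $T$ eventually, with $\hat K_{\tau_n}$ bounded. The stopped markets are in $\mathrm{SR}(s)$, so Fatou's lemma gives (6.2). The uniform bound for $a=0$ shows that $Z_{t,\cdot}$ is a square-integrable martingale.

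*Step 2: uniqueness and estimates.* Suppose $H$ has a decomposition. Then $Z_{t,\cdot}V$ is a local martingale on $[t,T]$ with an integrable supremum, so $V_t=E_t[Z_{t,T}H]$. Thus $H$ determines $V$. The Kunita–Watanabe decomposition of its martingale part then determines $N$ and $\xi^H\cdot S$.

Take $a=(1-\rho)/(2\rho)$. By (6.2) and the Cauchy–Schwarz inequality,
$$V_t^2\le\frac2{1-\rho}\,\mathcal E(aK)_t\,E_t[H^2/\mathcal E(aK)_T].$$
Both sides are càdlàg. Pass to left limits, integrate against the predictable process $K$, and use $a\int_0^T\mathcal E(aK)_-\,dK\le\mathcal E(aK)_T$. This gives
$$E_t\Big[\int_t^TV_-^2\,dK\Big]\le\frac{4\rho}{(1-\rho)^2}E_t[H^2]. \tag{6.3}$$
With $\zeta:=\xi^H+V_-\lambda$, (6.1) for $Y=V$ now yields
$$V_0^2+E\langle\zeta\cdot S\rangle_T+E[N_T^2]\le C_1^2\|H\|^2. \tag{6.4}$$

*Step 3: the space $\Theta$.* For $H=V=1$, (6.3) gives $E_t[K_T-K_t]\le C_1^2$. Let $R$ be a nonnegative square-integrable martingale. Integration by parts against the running maximum of $R^2$ and Doob's inequality give $E\int R_-^2\,dK\le4C_1^2\|R_T\|^2$. By the Kunita–Watanabe inequality,
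$$E\Big[R_T\int_0^T|\xi^\top dA|\Big]=E\int_0^TR_-|\xi^\top dA|\le2C_1\|R_T\|\,(E\langle\xi\cdot S\rangle_T)^{1/2}.$$
Hence $\Theta=\{\xi:E\langle\xi\cdot S\rangle_T<\infty\}$. It is complete in the corresponding seminorm, and $G_T$ is continuous on it.

*Step 4: existence.* If $H\in L^2(F_{\tau_n})$, the cited theorem gives a decomposition in the stopped market. Its martingale $N$ is constant after $\tau_n$, so it is also a decomposition for $S$. These claims form a dense subspace of $L^2$. By (6.3) and (6.4), the linear map $H\mapsto(V_0,\xi^H,N)$ is bounded on this subspace. By Step 3 it extends to all of $L^2$.

*Step 5: the errors.* The bound for $N_T$ follows from (6.4) as in Theorem 4.3(a). The feedback wealth solves $dX=(\zeta-X_-\lambda)^\top dS$. By (6.1), $E\int X_-^2\,dK<\infty$, so its plan is in $\Theta$. For $Y=2X-V$, (6.1), (6.4) and Fatou's lemma give (4.4). The rest of the proof of Theorem 4.3(b) is unchanged. $\square$

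The condition $s<1$ cannot be relaxed. The following example stops the market at an independent time, a device also used in [2, Example 3.5]. It is written on $[0,\infty]$, which a deterministic time change maps to $[0,T]$.

**Proposition 6.2.** *Let $W$ be a Brownian motion and $\tau$ an independent standard exponential time. Let $S_t=W_{t\wedge\tau}+s(t\wedge\tau)$, with the filtration generated by $S$ and $1_{\{\tau\le t\}}$. This market is in $\mathrm{SR}(s)$. For $s=1$, some $H\in L^2$ has no Föllmer–Schweizer decomposition. For $s>1$, the claim $0$ has more than one.*

*Proof.* Let $Z_t=\mathcal E(-sW)_{t\wedge\tau}$ and $U_t=Z_te^{-s^2(t\wedge\tau)}$. Then
$$Z_t^*:=(1+s^2)E_t[U_\infty]=U_t(1+s^21_{\{\tau\le t\}})$$
is a positive martingale with $E_t[(Z^*_\infty/Z^*_t)^2]\le1+s^2$. Its product with $\xi\cdot S$ is a martingale for every $\xi\in\Theta$. The Cauchy–Schwarz inequality gives $\mathrm{SR}(s)$.

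Let $s=1$ and $H=Z_\tau/(1+\tau)$, so that $\|H\|=1$. A decomposition would satisfy $V_t=H$ on $\{\tau\le t\}$. Hence, for every finite $t$,
$$V_0=E[Z_tV_t]=\log(1+t)+E[Z_tV_t1_{\{\tau>t\}}].$$
The last term is bounded in $t$, because $\|Z_t1_{\{\tau>t\}}\|=1$ and $\sup_t\|V_t\|<\infty$. This is a contradiction.

Let $s>1$ and $V_t:=e^tU_t1_{\{\tau>t\}}$. Then
$$dV=-sV_-\,dS-V_-\,d(1_{\{\tau\le t\}}-t\wedge\tau),\qquad E[V_t^2]=e^{-(s^2-1)t}.$$
So $-sV_-\in\Theta$, and the second integral is a square-integrable martingale strongly orthogonal to $M$. Thus $V$ is a decomposition of $0$ with $V_0=1$. $\square$
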